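# A short proof of strong convergence for a shrinking projection algorithm for the split common null point problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dadashi proved strong convergence of a shrinking projection algorithm for a solvable split common null point problem between a Hilbert space and a uniformly convex smooth Banach space. We reprove his theorem from one completed square, the Pythagorean inequality for projections and the definition of maximal monotonicity. Neither Mosco convergence nor the weak topology is used. With his other hypotheses retained, the proof needs only $\lambda_n\|T\|^2\le4\alpha_n$ in place of $\|T\|\le2\alpha_n$ and $\lambda_n<1$.

2020 *Mathematics subject classification*: primary 47H05; secondary 47J25.

*Keywords and phrases*: split common null point problem, shrinking projection method, maximal monotone operator, metric resolvent.

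## 1. Introduction

Let $T$ be a bounded linear operator from a real Hilbert space $H$ to a real Banach space $X$, and let $A:H\to2^H$ and $B:X\to2^{X^*}$ be maximal monotone. The split common null point problem asks for a point of
$$F:=A^{-1}0\cap T^{-1}(B^{-1}0).$$
When $A$ and $B$ are normal cone operators, it becomes the split feasibility problem of Censor and Elfving [4]. Byrne *et al.* [2] studied it between Hilbert spaces, and Takahashi and Yao [11] gave a hybrid projection method for uniformly convex smooth $X$. The shrinking projection method is due to Takahashi, Takeuchi and Kubota [10]; see [9] for its use in split fixed point problems in Banach spaces.

Write $J_X$ for the duality mapping of $X$, $J_\lambda$ for the resolvent of $A$ and $Q_\mu$ for the metric resolvent of $B$. Starting from $x_1\in H$ and $C_0=H$, consider the algorithm
$$
\begin{cases}
z_n=J_{\lambda_n}\bigl(x_n-\lambda_nT^*J_X(Tx_n-Q_{\mu_n}Tx_n)\bigr),\\
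y_n=\alpha_nx_n+(1-\alpha_n)z_n,\\
C_n=\{z\in C_{n-1}:\langle y_n-z,x_n-y_n\rangle\ge0\},\\
x_{n+1}=P_{C_n}x_1.
\end{cases}\tag{1.1}
$$

**Theorem 1.1** (Dadashi [7, Theorem 3.1]). *Assume that $X$ is uniformly convex with a Gâteaux differentiable norm and that $F\ne\emptyset$. If there are constants $a,b,c$ such that, for all $n$,*
$$0<\|T\|\le2\alpha_n\le a<2,\qquad 0<b\le\mu_n,\qquad 0<c\le\lambda_n<1,$$
*then the sequence $\{x_n\}$ in (1.1) converges strongly to $P_Fx_1$.*

In [7] the initial set is written $C_1=H$. If the cuts accordingly begin at $n=2$, then $x_2=x_1$ and one obtains (1.1) with the indices shifted by one.

The proof in [7] shows that $F\subset C_n$ through three chains of estimates. It then obtains a limit from Mosco convergence of the sets $C_n$ and Tsukada's theorem [12], and compares this limit with the projection onto the closed convex set $F$. We use a single short estimate, (3.2), together with the Pythagorean inequality for projections. The latter gives boundedness, convergence and the nearest point property of the limit. Thus Mosco convergence, Tsukada's theorem and the Kadec–Klee property drop out, and we need not know beforehand that $F$ is closed or convex. The only results taken from elsewhere are those which give meaning to the projections, resolvents and duality mapping in (1.1).

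The ideas have antecedents. The overall plan and the two applications of monotonicity are those of [7]. The way we complete the square, with the constant $1/4$, is familiar from forward–backward splitting with a cocoercive operator; see Giselsson [8, Theorem 1]. We keep the square instead of discarding it, because it controls the residual of $B$. The Cauchy argument for projections onto nested sets is classical, and Bauschke, Chen and Wang [1] used an argument of this kind to dispense with demiclosedness for a single quasi-nonexpansive mapping.

One could also approach Theorem 1.1 through general theory, using composition rules for relaxed cutters [3] and a convergence theorem for coherent sequences of operators [5]. That route needs the proofs of those results and a verification of their hypotheses. The direct argument below needs neither, and it uses no continuity or nonexpansiveness property of the resolvents.

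## 2. Preliminaries

All limits are taken in norm. The symbol $\langle\cdot,\cdot\rangle$ denotes both the inner product of $H$ and the duality pairing, and $T^*:X^*\to H$ is given by $\langle T^*f,x\rangle=\langle f,Tx\rangle$. From now on, $X$ is uniformly convex and smooth (that is, its norm is Gâteaux differentiable). For $u\in X$, the functional $J_Xu\in X^*$ is determined by
$$\langle J_Xu,u\rangle=\|u\|^2,\qquad\|J_Xu\|=\|u\|.\tag{2.1}$$

An operator $M:E\to2^{E^*}$ on a Banach space $E$ is *monotone* if $\langle f-g,v-s\rangle\ge0$ whenever $f\in Mv$ and $g\in Ms$. It is *maximal monotone* if, in addition, no pair can be added to its graph without destroying this property. For $\lambda,\mu>0$, $x\in H$ and $v\in X$, the points $J_\lambda x$ and $Q_\mu v$ are defined as the unique solutions of
$$\lambda^{-1}(x-J_\lambda x)\in A(J_\lambda x),\qquad\mu^{-1}J_X(v-Q_\mu v)\in B(Q_\mu v);\tag{2.2}$$
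see [6, Ch. 5]. The geometry of $X$ plays no further role.

For a nonempty closed convex set $C\subset H$, the point of $C$ nearest to $x$ is denoted by $P_Cx$. We include proofs of the two standard facts that we use.

**Lemma 2.1.** *If $C\subset H$ is closed and convex, $x\in H$ and $v\in C$, then*
$$\|v-P_Cx\|^2\le\|v-x\|^2-\|P_Cx-x\|^2.$$

*Proof.* Put $q=P_Cx$. On $[0,1]$, the function $t\mapsto\|q-x+t(v-q)\|^2$ is least at $0$, so $\langle q-x,v-q\rangle\ge0$. Now expand its value at $t=1$. ∎

**Lemma 2.2.** *If $M$ is maximal monotone, $f_n\in Mv_n$, $v_n\to v$ and $f_n\to0$, then $0\in Mv$.*

*Proof.* Whenever $g\in Ms$, we have $\langle g,s-v\rangle=\lim_n\langle g-f_n,s-v_n\rangle\ge0$. By maximality, $(v,0)$ lies in the graph of $M$. ∎

## 3. Main results

**Theorem 3.1.** *Let $H$ be a Hilbert space, $X$ a uniformly convex smooth Banach space and $T:H\to X$ a bounded linear operator. Let $A:H\to2^H$ and $B:X\to2^{X^*}$ be maximal monotone, with $F=A^{-1}0\cap T^{-1}(B^{-1}0)\ne\emptyset$. Assume that there are constants $\theta,b,c$ such that, for all $n$,*
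$$\tfrac14\lambda_n\|T\|^2\le\alpha_n\le\theta<1,\qquad0<b\le\mu_n,\qquad0<c\le\lambda_n.$$
*Then, for every $x_1\in H$, algorithm (1.1) is well defined and $x_n\to P_Fx_1$.*

This contains Theorem 1.1, whose hypotheses give $\frac14\lambda_n\|T\|^2\le\alpha_n^2\le\alpha_n\le a/2<1$.

*Proof.* Suppose that $x_n$ has been defined, and put $d_n=x_n-z_n$ and $u_n=Tx_n-Q_{\mu_n}Tx_n$. By (2.2),
$$\lambda_n^{-1}d_n-T^*J_Xu_n\in Az_n,\qquad\mu_n^{-1}J_Xu_n\in B(Tx_n-u_n).\tag{3.1}$$
Let $p\in F$, so that $0\in Ap$ and $0\in B(Tp)$. Note that $Tz_n-Tp=(Tx_n-u_n-Tp)+(u_n-Td_n)$. Using in turn the monotonicity of $A$, the monotonicity of $B$ and (2.1), we get
$$
\begin{aligned}
\langle d_n,z_n-p\rangle&\ge\lambda_n\langle J_Xu_n,Tz_n-Tp\rangle\\
&\ge\lambda_n\langle J_Xu_n,u_n-Td_n\rangle\ge\lambda_n\bigl(\|u_n\|^2-\|u_n\|\,\|Td_n\|\bigr).
\end{aligned}
$$
Since $y_n=z_n+\alpha_nd_n$, adding the inequality $\alpha_n\|d_n\|^2\ge\frac14\lambda_n\|Td_n\|^2$ gives
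$$\langle d_n,y_n-p\rangle\ge\lambda_n\bigl(\|u_n\|-\tfrac12\|Td_n\|\bigr)^2.\tag{3.2}$$
As $x_n-y_n=(1-\alpha_n)d_n$, the point $p$ satisfies the inequality defining $C_n$. By induction, every $C_n$ is a closed convex set containing $F$, and the algorithm is well defined.

Since $x_n=P_{C_{n-1}}x_1$, Lemma 2.1 gives
$$\|v-x_n\|^2\le\|v-x_1\|^2-\|x_n-x_1\|^2\qquad(v\in C_{n-1}).\tag{3.3}$$
Taking $v=p$ shows that the numbers $\|x_n-x_1\|^2$ are bounded. Taking $v=x_m$ with $m\ge n$ shows that they are nondecreasing, hence convergent, and then that $\{x_n\}$ is a Cauchy sequence. Let $w$ be its limit.

Because $x_{n+1}\in C_n$, we have $\|x_n-y_n\|^2\le\langle x_n-x_{n+1},x_n-y_n\rangle$, and therefore
$$(1-\theta)\|d_n\|\le\|x_n-y_n\|\le\|x_n-x_{n+1}\|\to0.$$
Thus $d_n\to0$ and $y_n,z_n\to w$, so (3.2) and $\lambda_n\ge c$ force $u_n\to0$. Since $\lambda_n\ge c$, $\mu_n\ge b$ and $\|J_Xu_n\|=\|u_n\|$, both left-hand sides in (3.1) tend to $0$. Lemma 2.2 yields $0\in Aw$ and $0\in B(Tw)$, that is, $w\in F$. Finally, letting $n\to\infty$ in (3.3) gives $\|w-x_1\|^2+\|p-w\|^2\le\|p-x_1\|^2$ for every $p\in F$. Hence $w$ is the unique point of $F$ nearest to $x_1$. ∎

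The case $X=H$, $T=I$ extends [7, Corollary 3.2], where $\alpha_n\ge\frac12$ and $\lambda_n<1$ are required.

**Corollary 3.2.** *Let $A$ and $B$ be maximal monotone operators on $H$ with a common zero. Assume that $0<c\le\lambda_n\le4\alpha_n$, $\alpha_n\le\theta<1$ and $0<b\le\mu_n$ for all $n$. Then the sequence $\{x_n\}$ generated by (1.1) with*
$$z_n=J_{\lambda_n}\bigl((1-\lambda_n)x_n+\lambda_nQ_{\mu_n}x_n\bigr)$$
*converges strongly to the common zero of $A$ and $B$ nearest to $x_1$.*

**Remark 3.3.** The constant $\frac14$ in Theorem 3.1 cannot be lowered. Two nearly parallel lines show this, as in the proof of [3, Theorem 3.6(ii)]. Take constant parameters $\alpha\in(0,1)$, $\lambda>4\alpha$ and $\mu>0$. Let $H=\mathbb R^2$, $X=\mathbb R$ and $T(\xi,\eta)=\xi$. Let $A$ and $B$ be the normal cone operators of $L=\mathbb R(-1,k)$ and $\{0\}$, respectively. Then $\|T\|=1$, $J_\lambda=P_L$, $Q_\mu=0$ and $F=\{0\}$.

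For $x_1=(1,k)$, we find $z_1=\tau(-1,k)$ with $\tau=1+(\lambda-2)/(1+k^2)$. As $k\to\infty$, we have $d_1\to(2,0)$ and
$$\langle d_1,y_1\rangle=\alpha\|d_1\|^2-\lambda\tau\to4\alpha-\lambda<0.$$
For large $k$, the closed set $C_1$, which contains all later iterates, therefore excludes the only solution.

## References

[1] H. H. Bauschke, J. Chen and X. Wang, 'A projection method for approximating fixed points of quasi nonexpansive mappings without the usual demiclosedness condition', arXiv:1211.1639.

[2] C. Byrne, Y. Censor, A. Gibali and S. Reich, 'The split common null point problem', *J. Nonlinear Convex Anal.* **13** (2012), 759–775.

[3] A. Cegielski, 'Strict pseudocontractions and demicontractions, their properties and applications', arXiv:2307.07337.

[4] Y. Censor and T. Elfving, 'A multiprojection algorithm using Bregman projections in a product space', *Numer. Algorithms* **8** (1994), 221–239.

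[5] J.-P. Chancelier, 'A note on strong convergence to common fixed points of nonexpansive mappings in Hilbert spaces', arXiv:0909.3393.

[6] I. Cioranescu, *Geometry of Banach Spaces, Duality Mappings and Nonlinear Problems* (Kluwer, Dordrecht, 1990).

[7] V. Dadashi, 'Shrinking projection algorithms for the split common null point problem', *Bull. Aust. Math. Soc.* **96** (2017), 299–306.

[8] P. Giselsson, 'Nonlinear forward-backward splitting with projection correction', arXiv:1908.07449.

[9] W. Takahashi, 'The split common fixed point problem and the shrinking projection method in Banach spaces', *J. Convex Anal.* **24** (2017), 1015–1028.

[10] W. Takahashi, Y. Takeuchi and R. Kubota, 'Strong convergence theorems by hybrid methods for families of nonexpansive mappings in Hilbert spaces', *J. Math. Anal. Appl.* **341** (2008), 276–286.

[11] W. Takahashi and J.-C. Yao, 'Strong convergence theorems by hybrid methods for the split common null point problem in Banach spaces', *Fixed Point Theory Appl.* **2015** (2015), article ID 87.

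[12] M. Tsukada, 'Convergence of best approximations in a smooth Banach space', *J. Approx. Theory* **40** (1984), 301–309.
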